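# A SHORT PROOF OF UNIVERSALITY FOR RECURRENT SPIKING NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recurrent spiking neural networks in discrete time approximate every causal sequence-to-sequence function with continuous transitions, and they represent every binary causal function exactly. We derive both parts of this theorem of Nguyen, Datres, Araya and Kutyniok from one explicit network with two hidden layers. The proof is about a page long and uses no approximation theorem.

## 1 INTRODUCTION

Spiking neural networks (SNNs) process time series by exchanging binary signals, which makes them attractive for low-energy hardware. It is natural to ask whether such restricted communication limits the relations between sequences that they can express. For recurrent SNNs (RSNNs) with leaky integrate-and-fire neurons and a finite time horizon $T$, Nguyen et al. (2026) answered this question with a universality theorem.

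Their proof follows the recursion $\boldsymbol y(t)=f_t(\boldsymbol x(t),\boldsymbol y(t-1))$ that defines the target. It replaces each $f_t$ by a static network, stacks these networks, controls the error passed from one to the next, and adds layers that select the right output at each time. The binary and real-valued cases are treated by separate constructions.

In this work, we avoid simulating the recursion. Our network records the rounded inputs and looks up the answer. Recording the past and applying a static readout is a classical idea (Kleene, 1956; Boyd & Chua, 1985), and the rounding follows the static construction of Nguyen et al. (2025). Appendix C discusses these sources. Our contributions are the following.

- We give a self-contained proof of the full theorem, with one construction for both cases and no propagation of errors through time.
- We show that two hidden layers suffice for every $T$, even when the target depends on the whole input history.

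## 2 PROBLEM SETUP

We work with the networks and targets of Nguyen et al. (2026). Notation is collected in Appendix B.

### 2.1 RECURRENT SPIKING NETWORKS AS HYPOTHESIS SET

**Definition 2.1 (RSNN).** An **RSNN** with $L$ hidden layers of widths $n_1,\dots,n_L$ receives inputs $\boldsymbol s^0(t):=\boldsymbol x(t)\in\mathbb R^n$. For $\ell\in[L]$ and $t\in[T]$, its currents, spikes and membrane potentials obey

$$
\begin{cases}
\boldsymbol i^\ell(t)=\boldsymbol W^\ell\boldsymbol s^{\ell-1}(t)+\boldsymbol R^\ell\boldsymbol s^\ell(t-1)+\boldsymbol b^\ell,\\
\boldsymbol s^\ell(t)=H\big(\beta^\ell\boldsymbol u^\ell(t-1)+\boldsymbol i^\ell(t)-\vartheta^\ell\mathbf 1\big),\\
\boldsymbol u^\ell(t)=\big(\beta^\ell\boldsymbol u^\ell(t-1)+\boldsymbol i^\ell(t)-\vartheta^\ell\mathbf 1\big)\odot\big(\mathbf 1-\boldsymbol s^\ell(t)\big),
\end{cases}\tag{1}
$$

with $\boldsymbol s^\ell(0)=\mathbf 0$. Its output at time $t$ is

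$$
\Psi(\boldsymbol x)(t):=\boldsymbol u^{L+1}(t)=\beta^{L+1}\boldsymbol u^{L+1}(t-1)+\boldsymbol W^{L+1}\boldsymbol s^L(t)+\boldsymbol b^{L+1}\in\mathbb R^m.\tag{2}
$$

The real matrices $\boldsymbol W^\ell,\boldsymbol R^\ell$, the real vectors $\boldsymbol b^\ell,\boldsymbol u^\ell(0)$, the leak parameters $\beta^\ell\in[0,1]$ and the thresholds $\vartheta^\ell>0$ are free. We write $\mathcal H^{n,m,T}_{\mathrm{RSNN}}$ for the set of all resulting maps $\Psi:\mathbb R^{n\times T}\to\mathbb R^{m\times T}$.

The original model also allows a recurrent term in (2), which we set to zero.

### 2.2 CAUSAL MAPPINGS AS TARGET FUNCTIONS

**Definition 2.2 (Causality).** Let $K\subset\mathbb R^n$ be nonempty. A map $F:K^T\to\mathbb R^{m\times T}$ is **causal** if there are transition functions $f_1,\dots,f_T$ such that $\boldsymbol y=F(\boldsymbol x)$ always satisfies

$$
\boldsymbol y(1)=f_1(\boldsymbol x(1)),\qquad \boldsymbol y(t)=f_t(\boldsymbol x(t),\boldsymbol y(t-1))\quad(2\le t\le T).\tag{3}
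$$

It is **binary causal** if, moreover, $K=\{0,1\}^n$ and every $f_t$ takes values in $\{0,1\}^m$.

We call $F$ **past-dependent** if $F(\boldsymbol x)(t)$ depends only on $\boldsymbol x(1),\dots,\boldsymbol x(t)$ for each $t$. By (3), causal maps are past-dependent.

## 3 RSNN SEQUENCE APPROXIMATION

The following is Theorem 3.1 of Nguyen et al. (2026), with an added bound on the depth.

**Theorem 3.1 (Universality).** *Let $n,m,T\in\mathbb N$.*

1. *Let $K\subset\mathbb R^n$ be compact, and let $F:K^T\to\mathbb R^{m\times T}$ be causal with continuous transitions $f_1:K\to\mathbb R^m$ and $f_t:K\times\mathbb R^m\to\mathbb R^m$, $t\ge2$. For every $\epsilon>0$, some $\Psi\in\mathcal H^{n,m,T}_{\mathrm{RSNN}}$ satisfies*
$$
\sum_{t=1}^T\|F(\boldsymbol x)(t)-\Psi(\boldsymbol x)(t)\|<\epsilon\qquad\text{for all }\boldsymbol x\in K^T.
$$
2. *Every binary causal $F$ coincides on $\{0,1\}^{n\times T}$ with some $\Psi\in\mathcal H^{n,m,T}_{\mathrm{RSNN}}$.*

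*In both cases, two hidden layers suffice.*

Both parts rest on one fact, proved in Appendix D.1: an RSNN can output the *exact* value of the target at a *nearby* input. For binary sequences, nearby inputs are equal (Appendix D.2). For continuous targets, nearby inputs have nearby values (Appendix D.3).

## 4 THE BENEFITS OF STORING THE INPUTS

A network that stores its inputs never feeds an approximate value of $\boldsymbol y(t)$ into a later computation. Each input is rounded once, and all subsequent operations are exact. The stored record also reveals the current time, so no layers are needed to select an output. Table 1 compares the resulting argument with the original one, which is the only earlier proof of the theorem known to us.

| | Nguyen et al. (2026) | This paper |
|---|---|---|
| Constructions | two, of five steps each | one, of three steps |
| Lemmas | six | one (the construction itself) |
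| Static universality results used | two | none |
| Error estimate | induction over time | one use of uniform continuity |
| Spiking layers | $T+4$ (binary), $T+5$ (continuous) | $2$ |

Table 1: The two proofs of Theorem 3.1.

The cost is width. Our second layer has one neuron for each rounded history, which gives $\sum_{t=1}^T2^{nt}$ neurons in the binary case. For fixed $n$ and $m$, the original binary construction exploits (3) to use only $O(T^2)$ neurons. The theorem itself makes no assertion about width.

## 5 CONCLUSION

We proved the universality of RSNNs on a finite horizon using a delay line, a lookup table and uniform continuity. Once the input set, horizon and resolution are fixed, only the output matrix depends on the target. Determining the smallest networks for targets of the recursive form (3) is a separate question, which this argument does not settle.

## REFERENCES

Stephen Boyd and Leon O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems*, 32(11):1150–1161, 1985.

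Lukas Gonon and Juan-Pablo Ortega. Fading memory echo state networks are universal. *arXiv:2010.12047*, 2020.

Shayan Hundrieser, Philipp Tuchel, Insung Kong, and Johannes Schmidt-Hieber. On the universal representation property of spiking neural networks. *arXiv:2512.16872*, 2025.

Stephen C. Kleene. Representation of events in nerve nets and finite automata. In *Automata Studies*, Annals of Mathematics Studies 34. Princeton University Press, 1956.

Wolfgang Maass, Thomas Natschläger, and Henry Markram. Real-time computing without stable states: A new framework for neural computation based on perturbations. *Neural Computation*, 14(11):2531–2560, 2002.

Warren S. McCulloch and Walter Pitts. A logical calculus of the ideas immanent in nervous activity. *Bulletin of Mathematical Biophysics*, 5:115–133, 1943.

Duc Anh Nguyen, Ernesto Araya, Adalbert Fono, and Gitta Kutyniok. Time to spike? Understanding the representational power of spiking neural networks in discrete time. In *Proceedings of the 42nd International Conference on Machine Learning*, pp. 45954–45987, 2025.

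Duc Anh Nguyen, Massimiliano Datres, Ernesto Araya, and Gitta Kutyniok. Expressive power of recurrent spiking neural networks for sequence modeling. In *ICLR Workshop on Time Series in the Age of Large Models*, 2026.

Chang hoon Song, Geonho Hwang, Jun ho Lee, and Myungjoo Kang. Minimal width for universal property of deep RNN. *arXiv:2211.13866*, 2022.

## A ROADMAP TO THE APPENDIX

- Section B fixes the notation.
- Section C identifies the earlier ideas behind the construction.
- Section D contains the entire proof of Theorem 3.1.

## B NOTATIONS

We write $[T]=\{1,\dots,T\}$, $\mathbf 1$ for the all-ones vector and $\odot$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean, and $\|\boldsymbol x\|_\infty=\max_{j,t}|x_j(t)|$ for a sequence $\boldsymbol x$. The Heaviside function acts entrywise, with $H(a)=1$ for $a\ge0$ and $H(a)=0$ for $a<0$.

## C RELATED WORKS

**Approximation of sequence maps.** A finite record of the past followed by a static readout appears in Boyd & Chua (1985). Liquid state machines (Maass et al., 2002) likewise separate a target-independent memory from its readout. Gonon & Ortega (2020) use a delay line to prove universality of echo state networks. They assume a Lipschitz activation, invoke the static universal approximation theorem, and estimate the error accumulated along the line. In our setting the line carries bits, which are copied without error. The term "past-dependent" is taken from Song et al. (2022), who approximate continuous maps of this kind by deep non-spiking recurrent networks.

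**Threshold networks and SNNs.** Delay neurons and neurons that recognize a single binary pattern go back to McCulloch & Pitts (1943). Kleene (1956) uses them to represent definite events, which are properties of a bounded stretch of past binary inputs. For binary inputs, our two hidden layers are essentially this construction. For $T=1$, they are essentially the network of Nguyen et al. (2025, Theorem 3.2), in which grid thresholds are followed by one neuron per cell. Hundrieser et al. (2025) represent input-dominated spike-train functions exactly in a different, feed-forward model.

We claim no novelty for these components. Our observation is that together they prove the whole of Theorem 3.1 directly. None of the results cited here is assumed below.

## D PROOF OF RESULTS FROM SECTION 3

### D.1 AUXILIARY RESULT

The following lemma requires no regularity of the target.

**Lemma D.1 (Exact values at nearby inputs).** *Let $K\subset\mathbb R^n$ be nonempty and bounded, let $F:K^T\to\mathbb R^{m\times T}$ be past-dependent, and let $\delta>0$. There is an RSNN $\Psi$ with two hidden layers such that, for every $\boldsymbol x\in K^T$ and $t\in[T]$,*

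$$
\Psi(\boldsymbol x)(t)=F(\boldsymbol x')(t)\quad\text{for some }\boldsymbol x'\in K^T\text{ with }\|\boldsymbol x-\boldsymbol x'\|_\infty<\delta.
$$

*Proof.* Set all leak parameters and initial potentials to $0$, and all thresholds to $1$. By (1), a neuron in hidden layer $\ell$ then outputs $H$ of an affine function of $\boldsymbol s^{\ell-1}(t)$ and $\boldsymbol s^\ell(t-1)$. We may choose this function freely, since the bias absorbs the threshold. By (2), the output may be any linear function of $\boldsymbol s^2(t)$.

**Step 1: Record the history.** Choose $M\in\mathbb N$ with $K\subset[-M\delta,M\delta]^n$, and let $G:=\delta\mathbb Z\cap[-M\delta,M\delta]$. The first layer has one neuron for each delay $d\in\{0,\dots,T-1\}$, coordinate $j\in[n]$ and level $c\in G$:

$$
s^1_{0,j,c}(t):=H\big(x_j(t)-c\big),\qquad
s^1_{d,j,c}(t):=H\big(s^1_{d-1,j,c}(t-1)-\tfrac12\big)\quad(d\ge1).
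$$

The second rule copies a bit with a delay of one step. Since $\boldsymbol s^1(0)=\mathbf 0$,

$$
s^1_{d,j,c}(t)=\begin{cases}H\big(x_j(t-d)-c\big),&d<t,\\ 0,&d\ge t.\end{cases}\tag{4}
$$

Write $\sigma(\boldsymbol x,t)$ for the vector $\boldsymbol s^1(t)$ produced by $\boldsymbol x\in K^T$. This vector determines the time exactly and the history up to $\delta$:

$$
\sigma(\boldsymbol x,t)=\sigma(\tilde{\boldsymbol x},\tilde t)
\quad\Longrightarrow\quad
t=\tilde t\ \text{ and }\ |x_j(\tau)-\tilde x_j(\tau)|<\delta\ \text{ for all }j\in[n],\ \tau\in[t].\tag{5}
$$

Indeed, by (4), the neuron $(d,1,-M\delta)$ fires exactly when $d<t$, so $t$ is the number of these neurons that fire. Hence $t=\tilde t$. If $x_j(\tau)$ and $\tilde x_j(\tau)$ differed by at least $\delta$, some $c\in G$ would be greater than the smaller value and at most the larger one. The neuron $(t-\tau,j,c)$ would then fire at time $t$ for exactly one of the two inputs, a contradiction.

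**Step 2: Recognize the record.** The set $P:=\{\sigma(\boldsymbol x,t):\boldsymbol x\in K^T,\ t\in[T]\}\subset\{0,1\}^{n_1}$ is finite. The second layer has one neuron for each $p\in P$:

$$
s^2_p(t):=H\Big(\tfrac12-\sum_{k:\,p_k=1}\big(1-s^1_k(t)\big)-\sum_{k:\,p_k=0}s^1_k(t)\Big),
$$

where $k$ ranges over the first layer. The two sums count the positions where $\boldsymbol s^1(t)$ differs from $p$. Thus neuron $p$ fires exactly when $\boldsymbol s^1(t)=p$.

**Step 3: Look up the output.** For each $p\in P$, fix $(\boldsymbol x^p,t^p)\in K^T\times[T]$ with $\sigma(\boldsymbol x^p,t^p)=p$. Take the vectors $F(\boldsymbol x^p)(t^p)$ as the columns of the output matrix, so that

$$
\Psi(\boldsymbol x)(t)=\sum_{p\in P}s^2_p(t)\,F(\boldsymbol x^p)(t^p).
$$

Given $\boldsymbol x\in K^T$ and $t\in[T]$, let $p=\sigma(\boldsymbol x,t)$. Only the term indexed by $p$ survives, and $t^p=t$ by (5). Therefore $\Psi(\boldsymbol x)(t)=F(\boldsymbol x^p)(t)$. Put

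$$
\boldsymbol x':=\big(\boldsymbol x^p(1),\dots,\boldsymbol x^p(t),\boldsymbol x(t+1),\dots,\boldsymbol x(T)\big)\in K^T.
$$

Then $\|\boldsymbol x-\boldsymbol x'\|_\infty<\delta$ by (5), and $F(\boldsymbol x')(t)=F(\boldsymbol x^p)(t)$ by past-dependence. □

### D.2 EXACT REPRESENTATION OF BINARY CAUSAL FUNCTIONS

*Proof of Theorem 3.1(2).* Apply Lemma D.1 with $K=\{0,1\}^n$ and $\delta=1$. Binary sequences with $\|\boldsymbol x-\boldsymbol x'\|_\infty<1$ are equal, so $\Psi(\boldsymbol x)(t)=F(\boldsymbol x)(t)$ for all $\boldsymbol x\in K^T$ and $t\in[T]$. □

### D.3 APPROXIMATION OF CONTINUOUS CAUSAL FUNCTIONS

*Proof of Theorem 3.1(1).* By (3), each map $\boldsymbol x\mapsto F(\boldsymbol x)(t)$ is a composition of continuous maps. Hence $F$ is uniformly continuous on the compact set $K^T$. Choose $\delta>0$ such that, for all $\boldsymbol x,\boldsymbol x'\in K^T$ and $t\in[T]$,

$$
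\|\boldsymbol x-\boldsymbol x'\|_\infty<\delta\quad\Longrightarrow\quad\|F(\boldsymbol x)(t)-F(\boldsymbol x')(t)\|<\epsilon/T.
$$

The network of Lemma D.1 then satisfies $\|F(\boldsymbol x)(t)-\Psi(\boldsymbol x)(t)\|<\epsilon/T$ for all $\boldsymbol x\in K^T$ and $t\in[T]$. Summing over $t$ completes the proof. □

**Remark (General causality and reset rules).** The proof also covers the two variants mentioned by Nguyen et al. (2026). The recursion (3) served only to give past-dependence and continuity, so the conclusions hold for all continuous, respectively binary, past-dependent maps. Since $\beta^\ell=0$, the reset rule never affects a spike, so the same network works with reset by subtraction.
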